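# When the Perturbation Vanishes: Convergence and Divergence of Iterates in Nonconvex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Perturbed Smoothed GDA* solves nonconvex-concave minimax problems with the help of a dual perturbation $r_t\searrow0$. Its known asymptotic guarantee concerns the limit points of a selected subsequence. We ask whether the iterates themselves converge, and find that the answer depends on how the perturbation is removed. On semialgebraic problems, bounded primal iterates converge for $r_t=t^{-a}$ with any $a\in(0,1)$, without strict complementarity or a dual growth condition. The choice $a=1/2$ reaches an $\epsilon$-game-stationary point of each such problem in $\mathcal O(\epsilon^{-2})$ iterations, although the worst-case rate is $\epsilon^{-3}$. However, if $t^{-a}$ is rounded up to a power of two, convergence is guaranteed if and only if $a>1/2$. The main tool is a Łojasiewicz-type theorem for objectives that change slowly with time.

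## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1.1}$$
where $f$ is smooth and concave in $y$, $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $\mathcal Y\subseteq\mathbb R^d$ is compact and convex.

Zhang et al. (2020) stabilized gradient descent-ascent (GDA) on (1.1) by adding a proximal term in $x$. Li, Nagarajan, Pan and Zhang (2026) combined this with a dual perturbation $-\frac r2\|y\|^2$. Over $T$ iterations, their *Perturbed Smoothed GDA* reaches game stationarity (GS) at rate $T^{-1/3}$ with $r\asymp T^{-1/3}$. It reaches optimization stationarity (OS) at rate $T^{-1/4}$ with $r\asymp T^{-1/2}$. For $r_t\searrow0$ with $tr_t\to\infty$, they also show that the limit points of a subsequence, selected for its short steps, are game stationary.

In minimization, the Kurdyka–Łojasiewicz (KL) inequality upgrades such statements to convergence of the whole sequence (Kurdyka, 1998; Absil et al., 2005; Attouch et al., 2013). The same approach works for strongly concave duals (Chen et al., 2021). Here, however, the objective changes at every step. The standard extensions of the KL argument require forcing terms that are at least integrable (Huang and Takáč, 2001; Chill and Jendoubi, 2003; Frankel et al., 2015). The perturbation changes the relevant gradient by $\mathcal O(\sqrt{r_t})$ and the outer step size is $\Theta(r_t)$, so that route needs $\sum_t r_t^{3/2}<\infty$. This excludes both tuned schedules, $t^{-1/3}$ and $t^{-1/2}$.

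**Our contributions.** We begin with the following question.

> **(Q1) Do the iterates converge when the perturbation vanishes as slowly as the complexity theory prescribes?**

For the primal iterates the answer is yes, on every *tame* problem, provided they are bounded. This class contains all semialgebraic problems and all analytic objectives on compact semialgebraic domains. The *last* iterate also attains the rates $t^{-1/3}$ and $t^{-1/4}$ above.

Typical iterates do better: the schedule $t^{-1/2}$ finds an $\epsilon$-GS point in $\mathcal O(\epsilon^{-2})$ iterations. For smoothed methods, this exponent was known for finite maxima under strict complementarity (Zhang et al., 2020) and under dual Polyak–Łojasiewicz-type conditions (Yang et al., 2022; Li et al., 2025). Our constants depend on the instance. They must, since the worst-case deterministic complexity is $\Theta(\epsilon^{-5/2})$ (Pan et al., 2026; see also Zhang et al., 2026).

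A common way to remove a parameter is to hold it fixed for a while and then halve it. This changes $r_t$ by less than a factor of two, which suggests a second question.

> **(Q2) Is convergence determined by the order of magnitude of $r_t$?**

It is for $a>1/2$, and it is not for $a\le1/2$. We construct one semialgebraic problem on which the halving schedule makes the iterates circle forever, for every $a\le 1/2$. This range contains both tuned schedules.

| Schedule | $x^t$ converges | GS residual at iterate $t$ | GS residual averaged over $[T,2T]$ |
|---|---|---|---|
| $t^{-a}$, $0<a<1$ | always | $\mathcal O(t^{-\min\{a,(1-a)/2\}})$ | $\mathcal O(T^{-\min\{a,1-a\}})$, tight exponent |
| halving, $\frac12<a<1$ | always | $\to0$ | $\to0$ |
| halving, $0<a\le\frac12$ | **not always** | $\to0$ | $\to0$ |

*Table 1: Our results for bounded runs on tame problems. "Halving" means $r_t=2^{-\lfloor a\log_2t\rfloor}$.*

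On the technical side, Theorem 4.4 is a general convergence result for descent on a slowly varying tame objective. Vanishing regularization has mostly been studied under convexity (Attouch and Cominetti, 1996; Zheng et al., 2026), which we do not assume. We borrow the talweg argument from Kurdyka (1998) and D'Acunto and Kurdyka (2006), and the control of near-critical values from Yomdin (1983). The idea of a bounded, rescaled control function comes from Kurdyka, Mostowski and Parusiński (2000). Josz (2023) used finite length to improve the stationarity rate of gradient descent.

**Notation.** We write $N_{\mathcal X}$ for the normal cone and $\iota_{\mathcal X}$ for the indicator function. The letters $C$ and $\kappa$ denote positive constants that are independent of $t$ and may change from line to line. For a function of $(w,s)$, the symbol $\nabla$ is the gradient in $w$.

**Structure of the paper.** Section 2 gives the setting and Section 3 states the results. Section 4 proves convergence and Section 5 constructs the hard instances. Section 6 lists open questions. Two lemmas are proved in the appendix.

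## 2 Preliminaries

The following assumption holds throughout.

**Assumption 2.1.** The function $f(x,\cdot)$ is concave. Both $\nabla_xf$ and $\nabla_yf$ are $\ell$-Lipschitz on $\mathcal X\times\mathcal Y$ for the norm $\|x\|+\|y\|$. The set $\mathcal Y$ contains $0$ and has diameter $D>0$.

**Definition 2.2 (Stationarity residuals).** With $\Phi=\max_{y\in\mathcal Y}f(\cdot,y)+\iota_{\mathcal X}$, let
$$\mathrm{OS}(x)=2\ell\,\|x-\operatorname{prox}_{\Phi/(2\ell)}(x)\|,$$
$$\mathrm{GS}(x,y)=\max\big\{\operatorname{dist}(0,\nabla_xf(x,y)+N_{\mathcal X}(x)),\ \operatorname{dist}(0,-\nabla_yf(x,y)+N_{\mathcal Y}(y))\big\}.$$
A point is $\epsilon$-OS or $\epsilon$-GS if the corresponding residual is at most $\epsilon$.

### 2.1 Tame Functions

We call a set or function *tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the structure generated by polynomials, restricted analytic functions and real powers. Problem (1.1) is tame if $\mathcal X$, $\mathcal Y$ and $f|_{\mathcal X\times\mathcal Y}$ are. This structure is o-minimal and polynomially bounded. We use the following consequences (Miller, 1994; van den Dries and Miller, 1996).

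- **(T1)** First-order definitions, including minima, maxima and derivatives, preserve tameness. A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame family of nonempty sets has a tame selection.
- **(T2)** A tame function of one variable is $C^1$ and monotone between finitely many break points. For a tame family indexed by small $s>0$, the break points can be taken to be finitely many tame functions of $s$.
- **(T3)** Near $0^+$, a tame function $\chi(s)$ is either zero or asymptotic to $As^q$ with $A\ne0$. If $\chi$ is bounded, then $\chi'$ is integrable, so $|\chi'(s)|\le s^{\delta-1}$ for some $\delta\in(0,1)$ and all small $s$.

## 3 Main Results

### 3.1 Perturbed Smoothed GDA

Let $F_r(x,y,z)=f(x,y)+\frac\lambda2\|x-z\|^2-\frac r2\|y\|^2$. Starting at an index $t_0\ge1$ from a point of $\mathcal X\times\mathcal Y\times\mathbb R^n$, the method of Li et al. (2026) iterates
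$$\begin{aligned}
x^{t+1}&=\operatorname{proj}_{\mathcal X}\big(x^t-c\nabla_xF_{r_t}(x^t,y^t,z^t)\big),\\
y^{t+1}&=\operatorname{proj}_{\mathcal Y}\big(y^t+\alpha\nabla_yF_{r_t}(x^{t+1},y^t,z^t)\big),\\
z^{t+1}&=z^t+\beta_t(x^{t+1}-z^t).
\end{aligned}$$

**Condition 3.1 (Step sizes).** We have $0<r_t\le\ell$, $r_t\searrow0$ and $\sum_tr_t=\infty$. For some $\underline\beta>0$,
$$\lambda\ge3\ell,\qquad 0<c\le\frac1{\lambda+\ell},\qquad 0<\alpha\le\frac{c(\lambda-\ell)}{12\ell},\qquad \underline\beta\, r_t\le\beta_t\le\frac{\alpha r_t}{24}.$$

For constant $c$ and $\alpha$, the step-size rules of Li et al. (2026) imply the displayed inequalities.

### 3.2 Convergence Results and Their Tightness

In Theorems 3.2–3.4 we assume Condition 3.1 and that $(z^t)$ is bounded, which is automatic for compact $\mathcal X$. Write $\mathrm{GS}_t=\mathrm{GS}(x^t,y^t)$ and $\mathrm{OS}_t=\mathrm{OS}(x^t)$. First, no subsequence needs to be selected, even without tameness.

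**Theorem 3.2 (Asymptotic stationarity).** The quantities $\mathrm{GS}_t$, $\mathrm{OS}_t$ and $\|x^t-z^t\|$ tend to zero. Every limit point of $(x^t,y^t)$ is $0$-GS, and its primal part is $0$-OS.

Call a schedule *regular with exponent $a\in(0,1)$* if
$$r_t=\Theta(t^{-a})\quad\text{and}\quad r_t-r_{t+1}=\mathcal O(r_t/t).$$

**Theorem 3.3 (Convergence of the iterates).** Suppose that (1.1) is tame and that either

1. $\sum_tr_t^{\,q}<\infty$ for some $q<2$, or
2. the schedule is regular.

Then $\sum_t\|z^{t+1}-z^t\|<\infty$, and $x^t$ converges to a $0$-OS point $x^\star$. The pair $(x^\star,y^\star)$ is $0$-GS for every limit point $y^\star$ of $(y^t)$.

**Theorem 3.4 (Rates on a fixed problem).** Suppose that (1.1) is tame and the schedule is regular with exponent $a$. Then
$$\mathrm{GS}_t=\mathcal O\big(t^{-a}+t^{-(1-a)/2}\big),\qquad \mathrm{OS}_t=\mathcal O\big(t^{-a/2}+t^{-(1-a)/2}\big),$$
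$$\frac1T\sum_{t=T}^{2T}\mathrm{GS}_t=\mathcal O\big(T^{-a}+T^{a-1}\big),\qquad \frac1T\sum_{t=T}^{2T}\mathrm{OS}_t=\mathcal O\big(T^{-a/2}+T^{a-1}\big).$$
In particular, $a=1/2$ gives an $\epsilon$-GS point in $\mathcal O(\epsilon^{-2})$ iterations, and $a=2/3$ gives an $\epsilon$-OS point in $\mathcal O(\epsilon^{-3})$ iterations. The constants depend on the problem and the run.

**Theorem 3.5 (Divergence under halving).** There is a semialgebraic $C^2$ problem, with $\mathcal X\subset\mathbb R^3$ compact, $\mathcal Y=[0,4]$ and $f$ affine in $y$, that has the following property. Let $a\in(0,1/2]$ and
$$r_t=2^{-\lfloor a\log_2t\rfloor}\in[t^{-a},2t^{-a}).$$
For any step sizes allowed by Condition 3.1, there are a starting index $t_0$ and a nonempty open set of initial points from which $x^t$ does not converge. Its first two coordinates wind infinitely often around the origin while staying away from it.

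Halving schedules with $a\in(1/2,1)$ fall under Theorem 3.3(1), so the threshold $1/2$ is exact.

**Theorem 3.6 (Tightness of the averaged GS rate).** For every $\zeta>0$ there are a polynomial problem and an initial point for which $\mathrm{GS}_t=\Omega(t^{-a}+t^{a-1-\zeta})$, under Condition 3.1 and any regular schedule with exponent $a$.

## 4 A Unified Convergence Analysis

We first express the algorithm as descent on one smooth function with a moving parameter. We then prove a convergence theorem for all such processes.

### 4.1 Basic Descent Estimate

Define the dual function, the proximal function and the inner gap by
$$d_r(y,z)=\min_{x\in\mathcal X}F_r(x,y,z),\qquad p_r(z)=\max_{y\in\mathcal Y}d_r(y,z),\qquad e_r=(F_r-d_r)+(p_r-d_r)\ge0.$$
The sum $p_r+e_r$ is the Lyapunov function of Zhang et al. (2020) and Li et al. (2026). We treat $\sqrt{e_r}$ as one extra coordinate. Put
$$V(w,s)=p_{s^2}(z)+\xi^2\quad\text{for }w=(z,\xi),\qquad s_t=\sqrt{r_t},$$
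$$w_t=\Big(z^t,\sqrt{e_{r_t}(x^t,y^t,z^t)}\Big),\qquad w_t^+=\Big(z^{t+1},\sqrt{e_{r_t}(x^{t+1},y^{t+1},z^{t+1})}\Big).$$
Write $V_t=V(w_t,s_t)$ and $g_t=\|\nabla V(w_t,s_t)\|$.

**Lemma 4.1 (Basic descent estimate).** For $s>0$, the function $V$ is $C^1$, $\nabla V$ is Lipschitz in $(w,s)$, and $|\partial_sV|\le D^2s$. Under Condition 3.1:

1. $V(w_t^+,s_t)\le V_t-\kappa r_tg_t^2$ and $\|\nabla V(w_t^+,s_t)\|\le(1+Cr_t)g_t$.
2. $\|w_{t+1}-w_t^+\|\le C(s_t-s_{t+1})$ and $V_{t+1}\le V(w_t^+,s_t)+D^2(r_t-r_{t+1})$.
3. $\|z^{t+1}-z^t\|\le Cr_tg_t$, $\ \|x^t-z^t\|\le Cg_t$, $\ \mathrm{GS}_{t+1}\le C(g_t+r_t)$ and $\mathrm{OS}_t\le C(g_t+s_t)$.

The proof is in Appendix A.1.

*Proof of Theorem 3.2.* Lemma 4.1 gives
$$V_{t+1}+D^2r_{t+1}\le V_t+D^2r_t-\kappa r_tg_t^2.\tag{4.1}$$
The sequence $p_{r_t}(z^t)$ is bounded. Hence $V_t$ converges to some $V_\infty$, the points $w_t$ and $w_t^+$ are bounded, and $\sum r_tg_t^2<\infty$.

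The lemma also gives $g_{t+1}\le(1+Cr_t)g_t+C(s_t-s_{t+1})$. For large $t$, let $k=k(t)$ be the largest index with $\sum_{i=k}^{t-1}r_i\ge1$. This sum is at most $1+\ell$, and $k(t)\to\infty$. Therefore $g_t\le C(g_i+s_k-s_t)$ for $k\le i<t$. Squaring and averaging with weights $r_i$ yields
$$g_t^2\le C\sum_{i=k}^{t-1}r_ig_i^2+C(s_k-s_t)^2\longrightarrow0.\tag{4.2}$$
Now apply Lemma 4.1(3), the closedness of the graphs of the normal cones, and the continuity of $\mathrm{OS}$. ∎

### 4.2 Descent on a Slowly Varying Tame Function

We need three inequalities for tame families, proved in Appendix A.2.

**Lemma 4.2 (Tame families).** Let $K\subset\mathbb R^m$ be a closed ball. Let $H$ be tame and $C^1$ on $\mathbb R^m\times(0,s_0]$, and bounded on $K\times(0,s_0]$. The following hold for all $w\in K$ and all small $s$.

1. For some $\delta>0$, we have $s|\partial_sH|\le Cs^\delta(1+\|\nabla H\|)$.
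2. There are bounded tame functions $L_1(s),\dots,L_J(s)$ with $\min_j|H-L_j(s)|\le C\|\nabla H\|$.
3. Let $\delta$ be any exponent for which (1) holds, and fix $b\in(0,\delta)$ and $H_*\in\mathbb R$. For every $\theta<1$ close enough to $1$,
$$(H-H_*)_+^\theta\le\|\nabla H\|+s^{b\theta}\quad\text{whenever }|H-H_*|\text{ is small enough}.$$

We also use the usual KL summation, in the following form.

**Lemma 4.3.** Let $\theta\in(0,1)$, $E_t,\varepsilon_t>0$ and $\gamma_t,G_t\ge0$. Suppose that $E_t-E_{t+1}\ge\gamma_tG_t^2$, $E_t^\theta\le C(G_t+\varepsilon_t)$ and $\sum\gamma_t\varepsilon_t<\infty$. Then $\sum\gamma_tG_t<\infty$.

*Proof.* By concavity,
$$E_t^{1-\theta}-E_{t+1}^{1-\theta}\ge\frac{\kappa\gamma_tG_t^2}{G_t+\varepsilon_t}\ge\kappa\gamma_t(G_t-\varepsilon_t).$$
Sum over $t$. ∎

The next theorem makes no reference to minimax problems.

**Theorem 4.4 (Slowly varying descent).** Let $V$ satisfy the hypotheses of Lemma 4.2, with $\nabla V$ Lipschitz on $K\times(0,s_0]$. Let $\sigma>0$ and $a\in[0,1)$, and suppose that
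$$s_t=\Theta(t^{-\sigma}),\qquad 0\le s_t-s_{t+1}=\mathcal O(s_t/t),\qquad h_t=\Theta(t^{-a}).$$
Let $w_t,w_t^+\in K$ and $g_t=\|\nabla V(w_t,s_t)\|$ satisfy
$$V(w_t^+,s_t)\le V(w_t,s_t)-h_tg_t^2,\qquad\|\nabla V(w_t^+,s_t)\|\le Cg_t,\qquad\|w_{t+1}-w_t^+\|\le C(s_t-s_{t+1}).$$
Then $\sum_th_tg_t<\infty$ and $\sum_tt\,h_t^2g_t^2<\infty$.

Between times $t$ and $2t$, an energy of order $1/(th_t)$ is enough to pay for a path of unit length. The change in $V$ caused by the parameter can be much larger than this. We therefore subtract the moving levels $L_j$, magnify by $th_t$, and compress the result into a bounded function. Lemma 4.2(1) then controls the remaining drift.

*Proof.* All statements below concern large $t$ and small $s$.

**Step 1: A bounded Lyapunov function.** Let $\tau(s)=s^{-(1-a)/\sigma}$, so that $\tau(s)\asymp th_t=\mathcal O(t)$ on $[s_{t+1},s_t]$. Put $G_t=\tau(s_t)g_t$. Since $\nabla V$ is bounded, $G_t=\mathcal O(t)$.

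Take the functions $L_j$ from Lemma 4.2(2) applied to $V$. Each $\tau(L_i-L_j)$ has a limit in $[-\infty,\infty]$ as $s\to0$. Call $i$ and $j$ equivalent if this limit is finite, and keep one index from each class. For the remaining indices, the functions $W_j=\tau(V-L_j)$ satisfy
$$\min_j|W_j|\le C(1+\tau\|\nabla V\|),\qquad W_i-W_j\to\pm\infty\quad(i\ne j).\tag{4.3}$$
Define
$$H=\sum_j\psi(W_j),\qquad\psi(u)=\frac u{1+|u|},\qquad H_t=H(w_t,s_t).$$
The function $H$ is bounded, tame and $C^1$. It therefore satisfies Lemma 4.2(1) with some $\delta\in(0,2]$.

**Step 2: Moving $w$.** By smoothness and Young's inequality,
$$V(w_{t+1},s_t)\le V(w_t,s_t)-\tfrac12h_tg_t^2+C(s_t-s_{t+1})^2/h_t.$$
Multiply by $\tau(s_t)$. For a fixed $\kappa_0>0$ and every $j$, we obtain
$$W_j(w_t,s_t)\ge W_j(w_{t+1},s_t)+\Gamma_t-Cs_t^2/t,\qquad\Gamma_t:=\kappa_0G_t^2/t.$$
Let $m_t=1+\min_j|W_j(w_{t+1},s_t)|$. The function $\psi$ is increasing and $1$-Lipschitz, with $\psi'(u)=(1+|u|)^{-2}$. Hence
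$$H(w_{t+1},s_t)\le H_t-P_t+\frac{Cs_t^2}t,\qquad P_t:=\int_0^{\Gamma_t}\frac{du}{(m_t+u)^2}=\frac{\Gamma_t}{m_t(m_t+\Gamma_t)}.\tag{4.4}$$

**Step 3: Moving $s$.** For $s\in[s_{t+1},s_t]$, the hypotheses give
$$\tau(s)\|\nabla V(w_{t+1},s)\|\le C(1+G_t).\tag{4.5}$$
Lemma 4.2(1) for $V$ and (T3) for $L_j$ show that $s|\partial_sW_j|\le C\tau=\mathcal O(t)$. Also $\log(s_t/s_{t+1})=\mathcal O(1/t)$. Thus each $W_j(w_{t+1},\cdot)$ varies by $\mathcal O(1)$ on $[s_{t+1},s_t]$, and on this interval
$$\|\nabla H(w_{t+1},s)\|\le C(1+G_t)/m_t^2.$$
Integrating Lemma 4.2(1) for $H$ gives
$$H_{t+1}\le H(w_{t+1},s_t)+\frac{Cs_t^\delta}t\Big(1+\frac{G_t}{m_t^2}\Big).\tag{4.6}$$
If $G_t\le1$, the last term is $\mathcal O(s_t^\delta/t)$. If $G_t\ge1$, then $\Gamma_t\ge\kappa_0G_t/t$, and since $G_t/t$ is bounded,
$$P_t\ge\frac1{m_t^2}\cdot\frac{\Gamma_t}{1+\Gamma_t}\ge\frac{\kappa G_t}{t\,m_t^2}.$$
As $s_t\to0$, in both cases (4.4) and (4.6) yield
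$$H_{t+1}\le H_t-\tfrac12P_t+C_1s_t^\delta/t.\tag{4.7}$$
The error is summable. Hence $H_t$ converges to some $H_\infty$, and $\sum P_t<\infty$.

**Step 4: The sequence follows one level.** By (4.3) and (4.5), $m_t\le C(1+G_t)$. Also $\Gamma_t\le CG_t$. Therefore
$$P_t\ge\frac{\kappa G_t^2}{t(1+G_t)^2},$$
and so $\liminf G_t=0$. By (4.3), there are an index $j$ and a number $\omega$ such that $W_j(w_t,s_t)\to\omega$ along a subsequence.

Write $H=\Psi_s(W_j)$, where $\Psi_s(u)=\sum_i\psi\big(u+\tau(L_j-L_i)\big)$. These functions are increasing and uniformly Lipschitz. By (4.3), they converge pointwise to $\psi+N$ for some integer $N$. Hence $H_\infty=\psi(\omega)+N$, and for all large $t$,
$$\Psi_{s_t}(\omega-1)<H_t<\Psi_{s_t}(\omega+1).$$
Thus $|W_j(w_t,s_t)-\omega|<1$ along the whole sequence. The $\mathcal O(1)$ variation in Step 3 now shows that $m_t$ is bounded. Since $P_t\to0$, it follows that $\Gamma_t\to0$ and $P_t\ge\kappa G_t^2/t$. In particular $\sum G_t^2/t<\infty$, which is the second claim.

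**Step 5: Finite length.** Let $E_t=H_t-H_\infty+2C_1\sum_{i\ge t}s_i^\delta/i$. By (4.7) and Step 4, $E_t>0$ and $E_t-E_{t+1}\ge\kappa G_t^2/t$. The tail sum is $\mathcal O(s_t^\delta)$, and $\|\nabla H(w_t,s_t)\|\le JG_t$. Lemma 4.2(3) therefore gives $E_t^\theta\le C(G_t+s_t^{b\theta})$. Lemma 4.3 with $\gamma_t=\kappa/t$ yields $\sum G_t/t<\infty$, which is the first claim. ∎

**Remark 4.5.** Let $\chi$ be tame with Lipschitz gradient, and run gradient descent with a small constant step on $\chi(w)+t^{-\sigma}\|w\|^2$. Theorem 4.4 with $a=0$ shows that every bounded run converges, for every $\sigma>0$. This includes the non-summable range $\sigma\le1$.

### 4.3 Convergence of Perturbed Smoothed GDA

*Proof of Theorem 3.3.* The function $V$ of Section 4.1 is tame by (T1). By Lemma 4.1(3) and Theorem 3.2, it suffices to prove $\sum r_tg_t<\infty$.

(1) Since $|\partial_sV|\le D^2s$, Lemma 4.2(3) applies to $V$ with any $b<2$. Choose $b$ and $\theta$ with $1+b\theta/2\ge q$, and put $E_t=V_t-V_\infty+2D^2r_t$. By (4.1), $E_t>0$ and $E_t-E_{t+1}\ge\kappa r_tg_t^2$. For large $t$ we also have $E_t^\theta\le C(g_t+r_t^{b\theta/2})$. Apply Lemma 4.3 with $\gamma_t=\kappa r_t$.

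(2) Regularity gives $s_t-s_{t+1}\le(r_t-r_{t+1})/s_t=\mathcal O(s_t/t)$. By Lemma 4.1, Theorem 4.4 applies with $\sigma=a/2$ and $h_t=\kappa r_t$. ∎

*Proof of Theorem 3.4.* Theorem 4.4 gives $\sum r_tg_t<\infty$ and $\sum tr_t^2g_t^2<\infty$. By the first bound, the average of $g_t$ over $[T-1,2T]$ is $o(T^{a-1})$.

In (4.2) we have $t-k=\mathcal O(t^a)=o(t)$, so $s_k-s_t=\mathcal O(t^{a/2-1})$. The second bound gives $\sum_{i=k}^{t-1}r_ig_i^2=o(t^{a-1})$. Hence $g_t=o(t^{-(1-a)/2})$. Lemma 4.1(3) yields all four estimates. ∎

## 5 Tight Analysis

### 5.1 Divergence under Halving

The hard instance resembles the ratchet potentials of statistical physics (Reimann, 2002). A circular track slopes downward everywhere except at one thin wall. The position of the wall is set by a primal coordinate $u$, which the perturbation holds near $r^{1/4}$. When $r$ is halved, the wall moves past the iterate before the iterate can react, and another lap begins.

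**Example 5.1.** Write $x=(v,u)$, with $v=(R\cos\varphi,R\sin\varphi)$. Let
$$\mathcal X=\{\|v\|\le2\}\times[0,\tfrac12],\qquad\mathcal Y=[0,4].$$
Let $S(q)=6q^5-15q^4+10q^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put $\gamma(\varphi)=\cos\frac{\varphi+\pi}4$ and $\bar S=S\big(20(\sin\varphi/u-1)\big)$. For $u>0$, define
$$Q(\varphi,u)=\begin{cases}\bar S\,\gamma(\varphi)+(1-\bar S)\,\gamma(\varphi+2\pi),&0\le\varphi\le\pi/2,\\ \gamma(\varphi),&\pi/2\le\varphi\le2\pi,\end{cases}$$
$$\Lambda(v,u)=S(4R-1)\big(Q(\varphi,u)+(R-1)^2\big).$$
The periodic extension of $Q$ is $C^2$. The derivatives of $\Lambda$ of order $i\le2$ are $\mathcal O(u^{-i})$. Choose $C_0$ with $|\Lambda|\le C_0$ and $u\|\nabla_{(v,u)}\Lambda\|\le C_0$, and set
$$f(v,u,y)=u^4\big(y-1+\eta\Lambda(v,u)\big),\qquad\eta=10^{-4}/C_0,$$
with $f=0$ at $u=0$.

This function is $C^2$ and affine in $y$. It is semialgebraic by the half-angle formulas. Outside the *wall*
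$$\{0\le\varphi\le\pi/2:\ u\le\sin\varphi\le1.05u\}\pmod{2\pi},$$
we have $\partial_\varphi Q\le-1/11$.

*Proof of Theorem 3.5.* Epoch $k$ consists of the indices with $r_t=2^{-k}$. Within it, write $r=2^{-k}$ and $\rho=\rho_k=r^{1/4}$. Since $a\le1/2$, the epoch has at least $r^{-2}$ steps. Thus
$$\sum_{t\in\text{epoch}}\beta_t\ge\underline\beta\,\rho^{-4}.\tag{5.1}$$
Let $(R_t,\varphi_t,u_t)$ be the coordinates of $z^t$, with the angle lifted to $\mathbb R$, and let $q^t=x^t-z^t$. Say that an epoch *starts well* if at its first index
$$\rho\le u_t\le1.25\rho,\qquad|R_t-1|\le0.2-\rho,\qquad\|q^t\|\le\rho^{5/2}.$$
We begin the run at the first index of a late epoch, anywhere in this set, which has nonempty interior. Consider an epoch that starts well. All asymptotic estimates below are uniform as $\rho\to0$.

**Step 1: Reduction to the $z$-dynamics.** We argue for as long as $0.9\rho\le u_t\le1.3\rho$ and $|R_t-1|\le0.2$. Step 2 shows that this region is never left. Within distance $\rho^{5/2}$ of it,
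$$\nabla_xf=\mathcal O(\rho^3),\qquad\nabla^2_{xx}f=\mathcal O(\rho^2),\qquad\partial_y\nabla_xf=\mathcal O(\rho^3).$$
Without projections, the updates read
$$\tilde q^t:=x^{t+1}-z^t=(1-c\lambda)q^t-c\nabla_xf(x^t,y^t),\qquad q^{t+1}=(1-\beta_t)\tilde q^t,$$
$$z^{t+1}=z^t+\beta_t\tilde q^t,\qquad y^{t+1}=(1-\alpha r)y^t+\alpha r\,(x_3^{t+1}/\rho)^4.$$
By induction, $\|q^t\|$ and $\|\tilde q^t\|$ are at most $\rho^{5/2}$, and both projections are inactive. In each step, $z$ moves by $\mathcal O(\rho^{13/2})$ and $y$ by $\mathcal O(\rho^4)$.

The errors $A_t=\|\lambda q^t+\nabla_xf(z^t,y^t)\|$ and $B_t=|y^t-(u_t/\rho)^4|$ therefore obey
$$A_{t+1}\le(1-c\lambda)A_t+\mathcal O(\rho^{9/2}),\qquad B_{t+1}\le(1-\alpha r)B_t+\mathcal O(r\rho^{3/2}).$$
After the first $\lceil\rho^{-5}\rceil$ steps, $A_t=o(\rho^4)$ and $B_t=o(1)$. During those steps $z$ moves by only $o(\rho)$. From then on, $\lambda\tilde q^t=-\nabla_xf(z^t,y^t)+o(\rho^4)$. In coordinates,
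$$\begin{aligned}
u_{t+1}-u_t&=-\tfrac{\beta_t}\lambda\,4u_t^3\big((u_t/\rho)^4-1+\varepsilon_t\big),\qquad|\varepsilon_t|\le10^{-3},\\
R_{t+1}-R_t&=-\tfrac{\beta_t}\lambda\,\eta u_t^4\big(2(R_t-1)+o(1)\big),\\
\varphi_{t+1}-\varphi_t&=-\tfrac{\beta_t}\lambda\,\eta u_t^4\big(R_t^{-2}\,\partial_\varphi Q(\varphi_t,u_t)+o(1)\big).
\end{aligned}\tag{5.2}$$

**Step 2: The wall moves quickly.** By (5.2), $|R_t-1|$ decreases whenever it exceeds $0.1$. Hence it stays below $0.2-\rho+o(\rho)$. Whenever $|u_t/\rho-1|\ge0.005$, the coordinate $u_t$ moves toward $\rho$, and
$$|u_{t+1}-u_t|\ge0.07\,\beta_tu_t^3/\lambda\ge100\,|\varphi_{t+1}-\varphi_t|.$$
So $u_t$ reaches $[0.995\rho,1.005\rho]$ after steps with $\sum\beta_t=\mathcal O(\rho^{-2})$, including the initial steps of Step 1. It then stays in $[0.99\rho,1.01\rho]$.

Let $\varphi^{(k)}$ be the angle at the moment of arrival. It differs from the angle at the start of the epoch by at most $0.01\rho$. At the end of the epoch, $\|q^t\|=\mathcal O(\rho^3)$. Since $\rho_k/\rho_{k+1}=2^{1/4}\approx1.189$, the next epoch also starts well.

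**Step 3: The iterate advances.** For the rest of the epoch, the wall lies within the arcs $2\pi n+[0.98\rho,1.07\rho]$, $n\in\mathbb Z$. Outside these arcs, (5.2) gives $\varphi_{t+1}-\varphi_t\ge\kappa\beta_t\rho^4$. By (5.1), these lower bounds sum to at least a constant $\omega>0$ that does not depend on $k$.

Let $n_k$ be the least integer with $\varphi^{(k)}\le2\pi n_k+1.07\rho_k$. There are two cases.

- *The angle stays below $2\pi n_k+0.98\rho_k$.* Then it increases throughout and gains at least $\omega$. By Step 2 for the next epoch, $\varphi^{(k+1)}\ge\varphi^{(k)}+\omega/2$. In particular, $n_{k+1}\ge n_k$.
- *The angle is at least $2\pi n_k+0.98\rho_k$ at some time.* Steps have size $o(\rho)$ and are positive just below this value. The angle therefore ends the epoch above $2\pi n_k+0.97\rho_k$. Hence
$$\varphi^{(k+1)}\ge2\pi n_k+(0.97\cdot2^{1/4}-0.01)\rho_{k+1}>2\pi n_k+1.07\rho_{k+1},$$
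so $n_{k+1}\ge n_k+1$.

It follows that $\varphi^{(k)}\to\infty$. The steps tend to zero, $R_t\ge0.8$ and $x^t-z^t\to0$, which proves the theorem. ∎

### 5.2 Tightness of the Rate

*Proof of Theorem 3.6.* Take $f(x,y)=x^M/M-(y-1)^2/2$ on $[0,1]\times[0,2]$, with an integer $M\ge2+1/\zeta$. Start from $x=z=1/2$ and $y=0$.

The dual update is $y^{t+1}=(1-\alpha(1+r_t))y^t+\alpha$. By induction, $y^t\le1/(1+r_t)$. The dual residual $1-y^t$ is therefore $\Omega(t^{-a})$.

Let $\bar x(z)\in[2z/3,z]$ solve $x^{M-1}+\lambda(x-z)=0$. It is increasing in $z$. The primal update is a nondecreasing map of $x$ that fixes $\bar x(z^t)$. By induction, $\bar x(z^t)\le x^{t+1}\le x^t\le z^t$, and so
$$0\le z^t-z^{t+1}\le\beta_t(z^t)^{M-1}/\lambda.$$
Thus $(z^t)^{2-M}$ grows by $\mathcal O(\beta_t)$ per step, which gives $z^t=\Omega(t^{-(1-a)/(M-2)})$. The primal residual $(x^t)^{M-1}$ is therefore $\Omega(t^{a-1-\zeta})$. ∎

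## 6 Closing Remarks

Complexity bounds do not distinguish the schedule $t^{-a}$ from its halving version, but for $a\le1/2$ only the former guarantees convergence of the iterates. The critical exponent $1/2$ also gives the best averaged GS guarantee on a fixed tame problem.

Two questions remain. First, we have not proved that $y^t$ converges when $x^\star$ has more than one game-stationary partner. Second, the constants in Theorem 3.4 come from o-minimality and are not explicit. It would be useful to bound them for polynomial problems of given degree and dimension.

## Appendix A: Useful Lemmas

### A.1 Proof of Lemma 4.1

The descent inequality for fixed $r$ is a variant of those in Zhang et al. (2020) and Li et al. (2026). We prove the form that we need.

Let $\mu=\lambda-\ell\ge2\ell$. Let $x(y,z)$ minimize $F_r(\cdot,y,z)$ over $\mathcal X$, and let $(x_r(z),y_r(z))$ be the saddle point of $F_r(\cdot,\cdot,z)$. By $\mu$-strong convexity, $x(y,z)$ is $\frac12$-Lipschitz in $y$, and both $x(y,z)$ and $x_r(z)$ are $\frac32$-Lipschitz in $z$. Danskin's theorem gives
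$$\nabla_yd_r=\nabla_yF_r(x(y,z),y,z),\qquad\nabla_zd_r=\lambda(z-x(y,z)),$$
$$\nabla p_r=\lambda(z-x_r(z)),\qquad\partial_rp_r=-\tfrac12\|y_r(z)\|^2.$$
Thus $\nabla_yd_r$ is $\frac52\ell$-Lipschitz in $y$ for $r\le\ell$, $V$ is $C^1$, and $|\partial_sV|\le D^2s$.

Write $e=e_r=e'+e''$, with $e'=F_r-d_r$ and $e''=p_r-d_r$. Strong convexity, strong concavity and the inequality $F_r(x_r(z),y,z)\le p_r(z)$ give
$$\tfrac\mu2\|x-x(y,z)\|^2\le e',\qquad\tfrac\mu2\|x(y,z)-x_r(z)\|^2\le e'',\qquad\tfrac r2\|y-y_r(z)\|^2\le e''.\tag{A.1}$$
Consider one step $(x,y,z)\mapsto(x^+,y^+,z^+)$ with $r$ fixed. The quantities $e,e',e''$ and $g^2=\|\nabla p_r(z)\|^2+4e$ refer to its starting point.

**The $x$-step.** By the standard contraction of projected gradient descent under strong convexity, $e'$ decreases by at least $c\mu e'\ge12\alpha\ell e'$.

**The $y$-step.** Let $n=\nabla_yF_r(x^+,y,z)$, $\Delta=y^+-y$ and $\varepsilon=\|n-\nabla_yd_r(y,z)\|$. By (A.1), $\varepsilon^2\le\ell e'$. Concavity of $F_r$ and smoothness of $d_r$ show that this step changes $e_r=F_r-2d_r+p_r$ by at most
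$$-\langle n,\Delta\rangle+2\varepsilon\|\Delta\|+\tfrac52\ell\|\Delta\|^2.$$
The vector $\Delta$ maximizes $\langle n,\cdot\rangle-\|\cdot\|^2/(2\alpha)$ over $\mathcal Y-y$. Compare it with $\Delta'=\frac{\alpha r}2(y_r(z)-y)$. Strong concavity of $d_r$ gives
$$\langle n,\Delta\rangle-\frac{\|\Delta\|^2}{2\alpha}\ge\frac{\alpha r}2e''+\frac{\|\Delta'\|^2}{2\alpha}-\varepsilon\|\Delta'\|\ge\frac{\alpha r}2e''-\frac{\alpha\varepsilon^2}2.$$
Now use $2\varepsilon\|\Delta\|\le4\alpha\varepsilon^2+\|\Delta\|^2/(4\alpha)$ and $1/(4\alpha)\ge3\ell$. Together with the $x$-step, this yields
$$e_r(x^+,y^+,z)+\tfrac\ell2\|\Delta\|^2\le(1-\alpha r/2)\,e.\tag{A.2}$$

**The $z$-step.** The $z$-gradient of $p_r+e_r$ at $(x^+,y^+,z)$ is
$$\lambda(z-x^+)+2\lambda\big(x(y^+,z)-x_r(z)\big),$$
and it is $7\lambda$-Lipschitz in $z$. By (A.1), (A.2) and Young's inequality, this step changes $p_r+e_r$ by at most $-\frac{\beta\lambda}4\|x^+-z\|^2+6\beta e$. Since $6\beta\le\alpha r/4$, the total decrease over the three steps is at least
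$$\tfrac{\alpha r}4\,e+\tfrac{\beta\lambda}4\|x^+-z\|^2.$$

By (A.1) and (A.2), both $x$ and $x^+$ lie within $C\sqrt e$ of $x_r(z)$. The decrease is therefore at least $\kappa rg^2$. For the same reason, $\|x-z\|\le Cg$, $\|x^+-z\|\le Cg$ and $\|z^+-z\|\le Crg$. Consequently,
$$\|\nabla p_r(z^+)\|\le\|\nabla p_r(z)\|+Crg,\qquad e_r(x^+,y^+,z^+)\le e+p_r(z)-p_r(z^+)\le e+Crg^2.$$
This proves (1).

**Changing $r$.** Fix $(x,y,z)$, and let $r=s^2>\tilde r=\tilde s^2>0$. The term $e'$ does not depend on $r$. For any $y'\in\mathcal Y$,
$$d_{\tilde r}(y',z)-d_{\tilde r}(y,z)=d_r(y',z)-d_r(y,z)+\tfrac{r-\tilde r}2\big(\|y'\|^2-\|y\|^2\big).$$
Take $y'=y_{\tilde r}(z)$ and $y'=y_r(z)$ in turn, and use (A.1). This gives
$$|e_{\tilde r}-e_r|\le(r-\tilde r)\min\Big\{D^2/2,\ D\sqrt{2\max\{e_r,e_{\tilde r}\}/\tilde r}\Big\}.$$
Using the first bound if $\tilde s<s/2$ and the second otherwise, we obtain
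$$\big|\sqrt{e_{\tilde r}}-\sqrt{e_r}\big|\le5D(s-\tilde s).\tag{A.3}$$
This is the first claim of (2). For the second, lowering $r$ to $\tilde r$ does not increase $F_r-2d_r$, and it increases $2p_r$ by at most $D^2(r-\tilde r)$.

Next apply (A.3) at $(x_r(z),y_r(z),z)$, where $e_r=0$. With (A.1), it gives $\|x_r(z)-x_{\tilde r}(z)\|\le C(s-\tilde s)$. Hence $\nabla V$ is Lipschitz in $(w,s)$.

**Residuals.** We have shown that $\|x^+-x\|$, $\|\Delta\|$ and $\|x-z\|$ are at most $Cg$. The optimality conditions of the two projections then give $\mathrm{GS}(x^+,y^+)\le Cg+rD$.

Finally, let $\hat x=\operatorname{prox}_{\Phi/\lambda}(z)$. The points $\hat x$ and $x_r(z)$ minimize $\mu$-strongly convex functions that differ by at most $rD^2/2$, so $\|\hat x-x_r(z)\|\le Cs$. Since $\lambda(z-\hat x)\in\partial\Phi(\hat x)$ and $\Phi+\ell\|\cdot-\hat x\|^2$ is $\ell$-strongly convex, $\mathrm{OS}(\hat x)\le2\lambda\|z-\hat x\|$. The function $\mathrm{OS}$ is Lipschitz, so $\mathrm{OS}(x)\le C(g+s)$. This proves (3). ∎

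### A.2 Proof of Lemma 4.2

(1) Choose a tame maximizer $w(s)$ of $|\partial_sH|/(1+\|\nabla H\|)$ over $K$, and put $\chi(s)=H(w(s),s)$. Both functions are bounded. By (T3), $\|w'\|$ and $|\chi'|$ are $\mathcal O(s^{\delta-1})$ for some $\delta>0$. The identity $\partial_sH=\chi'-\langle\nabla H,w'\rangle$ proves the bound at $w(s)$, and hence on all of $K$.

(2) For $\nu$ in the compact interval $H(K,s)$, let
$$\mathfrak m(\nu,s)=\min\{\|\nabla H(w,s)\|:\ w\in K,\ H(w,s)=\nu\},$$
and let $w(\nu,s)$ be a tame minimizer. By (T2), there are tame break points $L_1(s),\dots,L_J(s)$ in this interval, including its endpoints, between which $\mathfrak m(\cdot,s)$ and all coordinates of $w(\cdot,s)$ are $C^1$ and monotone. Since $K$ is bounded, $\int\|\partial_\nu w\|\,d\nu\le C$ uniformly in $s$.

Differentiating $H(w(\nu,s),s)=\nu$ gives $1\le\mathfrak m\,\|\partial_\nu w\|$, so $\int d\nu/\mathfrak m\le C$. If $\nu$ is not a break point, monotonicity gives $\mathfrak m(\cdot,s)\le\mathfrak m(\nu,s)$ between $\nu$ and one of its two neighboring break points. Therefore $\min_j|\nu-L_j(s)|\le C\,\mathfrak m(\nu,s)$.

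(3) The claim is trivial when $H-H_*<s^b$. For $\nu>0$, let
$$Z_\nu=\{(w,s)\in K\times(0,s_0]:\ H(w,s)=H_*+\nu,\ s^b\le\nu\}.$$
By (T1), we may assume that $Z_\nu\ne\emptyset$ for all small $\nu$, since otherwise it is empty for all small $\nu$. Choose a tame curve $(w(\nu),s(\nu))\in Z_\nu$ along which $\|\nabla H\|\le\inf_{Z_\nu}\|\nabla H\|+\nu$.

The tame function $s(\nu)^\delta$ is at most $\nu^{\delta/b}=o(\nu)$, so its derivative tends to zero. Differentiating $H=H_*+\nu$ along the curve and using (1), we get
$$1\le\|\nabla H\|\,\|w'(\nu)\|+o(1)\,(1+\|\nabla H\|).$$
By (T3), $\|w'(\nu)\|=\mathcal O(\nu^{\delta'-1})$ for some $\delta'\in(0,1)$. Hence, for every $\theta\in(1-\delta',1)$ and all small $\nu$,
$$\inf_{Z_\nu}\|\nabla H\|\ge\kappa\nu^{1-\delta'}-\nu\ge\nu^\theta.\qquad∎$$
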